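\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{formula}[theorem]{Formula}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{\mathtt{D}}
\newcommand{\Dtrv}{\D^{\mathtt{trv}}}
\newcommand{\Dstd}{\D^{\mathtt{std}}}
\newcommand{\Drrs}{\D^{\mathtt{rrs}}}
\newcommand{\lo}{\texttt{LEV-ORD}}
\newcommand{\ao}{\texttt{ANY-ORD}}
\newcommand{\Dord}{\D\texttt{-ORD}}
\newcommand{\Q}[3]{\mathtt{QCDCL}^{#1}(#2,#3)}
\newcommand{\Pol}{\texttt{CubePol}}
\newcommand{\NoCube}{\texttt{No-Cube}}
\newcommand{\CubeLD}{\texttt{Cube-LD}}
\newcommand{\CubeD}[1]{\texttt{Cube-}#1}
\newcommand{\QRes}{\texttt{Q-Res}}
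\newcommand{\LDQ}{\texttt{LDQ-Res}}
\newcommand{\LDQD}{\texttt{LDQ}(\D)\texttt{-Res}}
\newcommand{\red}{\mathtt{red}}
\newcommand{\PHP}{\mathtt{PHP}}
\newcommand{\Par}{\mathtt{Parity}}
\newcommand{\Lock}{\mathtt{Lock}}
\newcommand{\DS}{\mathtt{DepSync}}
\newcommand{\CS}{\mathtt{CubeSync}}
\newcommand{\TK}{\mathtt{TripleKBKF}}
\newcommand{\KB}{\texttt{KBKF-lq}}
\newcommand{\dec}[1]{\boldsymbol{#1}}

\title{Dependency Schemes Can Hurt, and Cubes Can Help,\\
QCDCL Proof Systems under Every Decision Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantified conflict-driven clause learning (QCDCL) shows two odd effects when its decisions follow the quantifier prefix. Removing spurious dependencies can make refutations exponentially longer. Learning cubes, which is meant for true formulas, can make them exponentially shorter. We ask whether a free choice of decisions makes these effects disappear, and show that it does not.

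We use the proof systems of Choudhury and Mahajan, in which every trail propagates eagerly with all current constraints and stops at its first conflict. We consider the trivial, standard and reflexive resolution path dependency schemes $\Dtrv$, $\Dstd$ and $\Drrs$. With arbitrary decisions and with cube learning, QCDCL using one of these schemes does not simulate level-ordered, cube-free QCDCL using a coarser one. In particular, $\Dstd$ can be an exponential handicap in every decision order. With arbitrary decisions but no cubes, QCDCL does not simulate level-ordered QCDCL with cubes. Applying $\Drrs$ to cubes gives refutations that long-distance cube learning cannot match in any order. Finally, none of these systems simulates Q-resolution. All the separations are exponential.
\end{abstract}

\section{Introduction}

The theory of SAT solving rests on a clean correspondence: conflict-driven clause learning, with restarts and a free choice of decisions, is as strong as resolution \cite{PD11,AFT11}. Such a solver therefore loses at most a polynomial factor when it is handed additional clauses, or stronger ones.

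For Quantified Boolean Formulas (QBFs), the corresponding algorithm is QCDCL \cite{ZM02}. Beyersdorff and B\"ohm \cite{BB23} formalised it as a proof system and showed that it is incomparable with Q-resolution (\QRes). QCDCL normally decides variables in the order of the prefix; this is the policy \lo. Freer policies, up to the unrestricted policy \ao, can shorten proofs exponentially \cite{BB23,BPB24b}. Their combinations with other rules for propagation are compared in \cite{BB24}.

Solvers add two further ingredients. \emph{Cube learning} is needed to verify true formulas, but B\"ohm, Peitl and Beyersdorff \cite{BPB24a} found that it can also shorten refutations. \emph{Dependency schemes} discard dependencies that the prefix imposes without need; the solver DepQBF \cite{LB10} uses the standard scheme $\Dstd$. A finer scheme never lengthens proofs in the underlying resolution calculi. Yet Choudhury and Mahajan \cite{CM24} showed that the reflexive resolution path scheme $\Drrs$ can lengthen QCDCL refutations exponentially. In \cite{CM25} they showed that this persists in the presence of cubes. They also formalised the policy $\Dord$, in which the scheme $\D$ governs the decisions as well.

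These separations are proved for \lo, and the order appears to explain them. The helpful cubes assign universal variables before \lo\ would reach them. The harmful scheme leads into a trap because the solver must branch on the wrong variables. Indeed, \cite{CM25} concludes that level order is the main source of the hardness, observes that its hard formulas become easy under a dependency-aware order, and asks for lower bound techniques for $\Dord$.

This suggests a question. \emph{Can a good decision order always make up for the dependencies that a scheme removes, and for the cubes that are not learnt?} One would expect so. A solver that knows a dependency to be spurious is still free to respect it when deciding. A cube contributes to a refutation only by assigning universal variables, and under \ao\ the solver can assign these itself.

We show that both expectations are wrong. We work in the model of \cite{CM25}, recalled in Section~\ref{sec:qcdcl}, with the schemes $\Dtrv\supseteq\Dstd\supseteq\Drrs$. All our lower bounds are exponential and hold for \ao, hence also for $\Dord$. Our contributions are as follows.

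\smallskip
\noindent{\bf A finer scheme can hurt in every order:}
With \ao\ and any cube policy, QCDCL using one of the three schemes does not simulate level-ordered, cube-free QCDCL using a coarser one; Theorem~\ref{thm:dep}. Hence QCDCL that uses $\Dstd$ or $\Drrs$ at every stage is incomparable with plain QCDCL; Corollary~\ref{cor:all}. For $\Dstd$, to our knowledge, no such disadvantage was known under a common cube policy, even for \lo.

\smallskip
\noindent{\bf Cube learning is more than a decision heuristic:}
With \ao\ but no cubes, QCDCL does not simulate level-ordered QCDCL with cubes, whichever of the three schemes each side uses; Theorem~\ref{thm:cube}.

\smallskip
\noindent{\bf The two cube policies differ:}
In \cite{CM25}, cubes use either long-distance resolution or a dependency scheme. We give false formulas that are easy under \lo\ when $\Drrs$ is applied to cubes, and hard under \ao\ for every other choice of scheme and cube policy; Theorem~\ref{thm:cubepol}.

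\smallskip
\noindent{\bf Free decisions do not recover Q-resolution:}
None of the \ao\ systems simulates \QRes; Theorem~\ref{thm:qres}. This extends the level-ordered separation of \cite{BB23}. In contrast, \ao\ QCDCL \emph{without} universal reduction in propagation is equivalent to \QRes\ \cite{BB23}.

\smallskip
The separations have a common cause. The solver chooses its decisions freely, but it makes them one at a time and must propagate after each. Our formulas contain clauses that every short refutation needs, and that become usable only when several literals are falsified within one decision level. A universal variable on which all these literals depend can release them together, even if the dependencies are spurious. So can a family of learnt cubes. Without either device, no sequence of decisions achieves this.

\paragraph*{Organisation of the paper:}
Section~\ref{sec:prelim} fixes the proof systems. Section~\ref{sec:tools} develops tools that do not depend on the decision order. Section~\ref{sec:results} defines the formulas, bounds their refutation sizes, and derives the separations. Section~\ref{sec:concl} lists some open questions.

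\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

A QBF consists of a quantifier prefix and a matrix of non-tautological clauses, the \emph{axioms}. A cube is a conjunction of literals, and a \emph{constraint} is a clause or a cube. Assignments may be partial, and are viewed as sets of literals. The empty clause is $\square$. For a set $S$ of clauses, $\ell\vee S$ denotes $\{\ell\vee C\mid C\in S\}$.

We write $\PHP_n$ for the pigeonhole formula with $n+1$ pigeons and $n$ holes. It is unsatisfiable and needs $2^{\Omega(n)}$ resolution steps \cite{Hak85}. Throughout, $n\ge2$. A proof system \emph{simulates} another if it can match its proofs with polynomial overhead. Two systems are \emph{incomparable} if neither simulates the other.

\subsection{Dependency schemes and resolution}

A dependency scheme assigns to each QBF a set $\D$ of pairs of variables. We say that $y$ \emph{depends on} $x$ if $(x,y)\in\D$. The set is computed once, from the input formula. We use three schemes \cite{SS09,SS16}.
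\begin{itemize}
\item $\Dtrv$ contains $(x,y)$ if $y$ is quantified after $x$ and with the other quantifier.
\item $\Dstd$ keeps such a pair if some sequence of axioms leads from an occurrence of the variable $x$ to an occurrence of the variable $y$, with consecutive axioms sharing an existential variable quantified after $x$.
\item $\Drrs$ keeps such a pair if there are resolution paths from $x$ to $y$ and from $\bar x$ to $\bar y$, or from $x$ to $\bar y$ and from $\bar x$ to $y$.
\end{itemize}
Here a \emph{resolution path} from $\ell$ to $\ell'$ is a sequence of axioms, the first entered at $\ell$ and the last left at $\ell'$. Each axiom but the last is left at an existential literal quantified after the variable of $\ell$, and the next is entered at its complement. No axiom is entered and left on the same variable. We have $\Dtrv\supseteq\Dstd\supseteq\Drrs$, and we call the smaller schemes \emph{finer}. From now on, $\D$ and $\D'$ range over these three.

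The calculus $\LDQD$ \cite{PSS19} has two inference rules.
\begin{itemize}
\item \emph{Reduction} deletes a universal literal from a clause if no existential variable of the clause depends on it. Applying it exhaustively to $C$ gives $\red_\D(C)$.
\item \emph{Resolution} is on an existential pivot and must not create complementary existential literals. If one premise contains a universal literal and the other contains its complement, then the pivot must not depend on that variable.
\end{itemize}
For $\D=\Dtrv$ this is \LDQ\ \cite{ZM02,BJ12}. Forbidding all tautologies then gives \QRes\ \cite{KKF95}. The rules for cubes are dual.

We always prune a refutation so that every clause in it is an ancestor of $\square$. A pruned refutation contains no existential literal whose complement is absent from the axioms it uses.

\subsection{The QCDCL proof systems}\label{sec:qcdcl}

We recall the systems $\Q{\mathtt{ORD}}{\D}{\Pol}$ of \cite{CM25}, which build on \cite{BB23,BPB24a}.

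Let $\tau$ be an assignment and $C$ a clause with no true literal. Then $C$ is \emph{conflicting} if $\red_\D(C|_\tau)=\square$, that is, if all its existential literals are false. It is \emph{unit} if $\red_\D(C|_\tau)$ is a single existential literal. It can then \emph{propagate} that literal, and is called its \emph{antecedent}. Dually, a unit cube propagates the complement of its remaining universal literal. We call $\tau$ \emph{quiet} if no axiom and no learnt constraint is unit or conflicting.

A \emph{trail} is a sequence of decisions, printed in bold, and propagated literals. A decision and the propagations following it form a \emph{decision level}. From its first literal on, each trail obeys the following rules for the current formula, that is, for the axioms and all constraints learnt so far.
\begin{description}
\item[(N1)] Decisions are made only at quiet assignments.
\item[(N2)] Once some constraint is conflicting, the trail ends with a conflict on one such constraint.
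\end{description}
Among several unit constraints, any one may be chosen. Under \lo, a variable can be decided only when all earlier quantifier blocks are assigned. Under $\Dord$, all variables on which it depends must be assigned. Under \ao\ there is no condition. Thus \lo\ trails are $\Dord$ trails, and these are \ao\ trails.

One constraint is learnt from each trail. After a clause conflict, \emph{conflict analysis} starts with the conflicting clause and goes backwards through the trail. Whenever the current clause contains the complement of a propagated existential literal, it is resolved with the antecedent. All clauses are kept reduced, and any clause met in this way may be learnt. These steps are valid in $\LDQD$ \cite[Section~3.1]{CM25}; this only needs that the antecedents were unit and that the last clause is conflicting.

Cube conflicts are analysed dually. From a trail that assigns all variables and satisfies all clauses but no cube, one may take any subset that satisfies all clauses, and learn its reduction as a cube. There are three cube policies.
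\begin{itemize}
\item \NoCube: cubes are not learnt.
\item \CubeLD: cubes use $\Dtrv$, and long-distance steps are allowed.
\item $\CubeD{\D}$: cubes use the same scheme $\D$ as clauses, and long-distance steps are skipped.
\end{itemize}
Three schemes and three cube policies give nine systems for each decision policy. If the matrix is unsatisfiable, then no cube can ever be learnt.

A refutation ends by learning $\square$, and its \emph{size} is the total length of its trails. A refutation of size $S$ yields an $\LDQD$ refutation with at most $S$ resolution steps.

\section{Tools for QCDCL with arbitrary decisions}\label{sec:tools}

\subsection{Locked parity}

Let $X=\{x_1,\dots,x_n\}$ and $T=\{t_1,\dots,t_n\}$ be existential variables, and let $u$ be universal. Let $\Par_n$ be the matrix of the \texttt{QParity} formula of \cite{BCJ19}. It consists of the usual clauses for $t_1=x_1$ and for $t_i=t_{i-1}\oplus x_i$ ($2\le i\le n$), together with $(u\vee t_n)$ and $(\bar u\vee\bar t_n)$. With further existential variables $f,h,b$, put
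\[
\Lock_n=(\bar f\vee\Par_n)\cup\{(\bar h\vee f),\ (\bar b\vee\bar f)\}.
\]
The variables $h$ and $b$ let a level-ordered trail set $f$ early, to either value.

We first adapt the short QCDCL refutation of \texttt{QParity} from \cite{BB23}.

\begin{lemma}\label{lem:merge}
Let the current formula contain $\Lock_n$, with $h$, $b$ and $X$ in the outermost block, and with $f$ and $T$ depending on $u$. Suppose that propagation alone reaches a quiet assignment $\tau_0$ that assigns no variable of $\Lock_n$. Suppose also that no constraint outside $\Lock_n$ is unit or conflicting when $\tau_0$ is extended by $h,f,\bar b$ and any literals on $X\cup T$. Then the clause
\[P=(\bar f\vee u\vee\bar u)\]
can be learnt with $O(n)$ level-ordered trails. Every clause learnt on the way contains $\bar f$ and a literal on $u$.
\end{lemma}

\begin{proof}
Write $[t_i\ne a]$ for the literal that is false when $t_i=a$. Treat $t_0$ as the constant $0$, so that $[t_0\neq0]$ is omitted. Let $P_i^a=\bar f\vee[t_i\ne a]\vee U_i^a$, where $U_n^0=u$, $U_n^1=\bar u$, and $U_i^a=u\vee\bar u$ for $i<n$. The clauses $P_n^a$ are axioms, and $P_0^0=P$.

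For $i=n,\dots,1$ and $a\in\{0,1\}$ (only $a=0$ if $i=1$), we learn $P_{i-1}^a$ with two trails. Both begin with $\tau_0;\dec{h},f,\bar b$. They then decide $x_1,\dots,x_{i-1}$ with parity $a$, propagating $t_j$ after each $x_j$.

The first trail decides $\bar x_i$, propagates $t_i=a$, and has a conflict on $P_i^a$. Resolving on $t_i$, we learn
\[R=\bar f\vee[t_{i-1}\ne a]\vee x_i\vee U_i^a.\]
In the second trail, $R$ propagates $x_i$. Then $t_i=1-a$ is propagated, and $P_i^{1-a}$ is conflicting. Resolving on $t_i$ and then on $x_i$ gives $P_{i-1}^a$.

The variable $u$ is never assigned. At each decision, every clause learnt so far in this process is satisfied or has an unassigned variable from $T\cup\{f\}$. It is therefore neither unit nor conflicting, and the trails are legal.
\end{proof}

The clauses learnt here do not disturb later trails: they are neither unit nor conflicting while $u$ is unassigned and $f$ is not true.

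The clause $P$ cannot be resolved with a clause that contains $f$ and a literal on $u$. The next lemma shows that if $f$ is only available in this form, then merging $u$ with $\bar u$ is of no help. Obstructing merges by extra literals is an idea from \cite{BWJ14,BCJ19}. The final count is the usual subcube argument against decision lists for parity.

\begin{definition}
Let $Y\ni f$ be a set of existential variables disjoint from $X\cup T$. A clause is \emph{guarded} if it has no variable from $T\cup Y$, or contains a literal on $u$, or contains $\bar y$ for some $y\in Y$.
\end{definition}

\begin{lemma}\label{lem:lock}
Suppose that all variables of $T\cup Y$ depend on $u$. Let $\sigma$ assign all existential variables outside $X\cup T$, with $\sigma(f)=1$. Let $\psi$ be a set of guarded axioms, each satisfied by $\sigma$. Then every $\LDQD$ refutation from $\psi\cup(\bar f\vee\Par_n)$ has at least $(3/2)^n$ resolution steps.
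\end{lemma}

\begin{proof}
Fix a pruned refutation.

\smallskip\noindent{\bf Step 1:} Every clause is guarded.

The axioms are guarded. Reduction cannot remove a literal on $u$ while a variable of $T\cup Y$ is present. If a resolvent has a variable from $T\cup Y$, then so does a premise. This premise has a guarding literal, which survives unless it is the pivot literal $\bar y$. In that case the other premise contains $y$, so it has a guarding literal too, and that one survives.

\smallskip\noindent{\bf Step 2:} No clause contains $u$, $\bar u$ and a variable from $T$.

Call a clause \emph{stuck} if it contains $u$, $\bar u$, and a literal $\ell$ that is either on $T$ or of the form $\bar y$ with $y\in Y$. We claim that any inference with a stuck premise has a stuck conclusion. This is clear unless $\ell$ is resolved away. In that case the pivot depends on $u$, so the other premise has no literal on $u$. That premise contains $\bar\ell$ and is guarded, so it contains some $\bar y'$ with $y'\in Y$. As $\bar\ell$ is on $T$ or is positive, $\bar y'\ne\bar\ell$. Hence $\bar y'$ survives, which proves the claim. Since $\square$ is not stuck, no clause is.

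\smallskip\noindent{\bf Step 3:} Counting.

Let $\rho$ be any of the $3^n$ partial assignments to $X$. Let $C$ be the first clause that has no variable from $T$ and is not satisfied by $\sigma\cup\rho$. It exists because $\square$ qualifies. It is neither an axiom nor the result of a reduction, so it is a resolvent. Its pivot lies in $T$, since otherwise $\sigma\cup\rho$ would satisfy both premises and hence $C$. By Step~2 and the side condition on resolution, $C$ has at most one literal on $u$.

We claim that $C$ mentions every variable of $X$ left unassigned by $\rho$. Suppose it misses such a variable $x_j$. Extend $\sigma\cup\rho$ to $X\setminus\{x_j\}$ and $u$ without making any literal of $C$ true. Choose $x_j$ so that the parity of $X$ differs from $u$, and set each $t_i$ to $x_1\oplus\dots\oplus x_i$. Call the result $\mu$; it leaves the other universal variables unassigned.

By induction, every clause up to and including $C$ has a literal that is true under $\mu$. This holds for the axioms and is preserved by resolution. Consider a reduction before $C$. If its conclusion has a variable from $T$, then the deleted literal is not on $u$, so it was not true. Otherwise $\sigma\cup\rho$ satisfies the conclusion, by the choice of $C$. But $C$ has no true literal, a contradiction.

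So a given resolvent $C$ arises from at most $2^n$ assignments $\rho$. Indeed, a variable of $X$ in $C$ must be unassigned or falsify its literal, and a variable of $X$ outside $C$ must be $0$ or $1$. There are thus at least $3^n/2^n$ resolvents.
\end{proof}

\subsection{Bridges between independent parts}

Our second tool shows that some axioms cannot help QCDCL, however it orders its decisions.

\begin{definition}
A QBF is \emph{bridged} for $\D$ if its matrix splits into sets of clauses called \emph{parts}, and further clauses called \emph{bridges}, as follows.
\begin{description}
\item[(B1)] A variable that occurs in two parts is universal, and for every $y$ that depends on it, $(y)$ is an axiom.
\item[(B2)] Each bridge is $R_1\vee R_2\vee R_3$, where the $R_i$ are non-empty clauses of existential literals from three different parts. Under every assignment that falsifies $R_i$, some clause of its part is unit or conflicting.
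\end{description}
\end{definition}

\begin{lemma}\label{lem:bridge}
Let a QBF with $N$ variables be bridged for $\D$. If it has a refutation of size $S$ in $\Q{\ao}{\D}{\NoCube}$, then a single part has an $\LDQD$ refutation with at most $S+N$ resolution steps.
\end{lemma}

\begin{proof}
The parts share no existential variable. So, until a bridge is first used as an antecedent or conflicting clause, each learnt clause is derived within one part. We count it as belonging to that part. If no bridge is ever used, we are done.

Otherwise, let $\tau$ be the portion of the trail that precedes the first use. At most one literal of that bridge is not false under $\tau$. So $\tau$ falsifies two of its three subclauses, say $R_1$ and $R_2$.

Suppose that $\tau$ contains a decision. Let the last one be on the variable $v$, and let $\tau'$ be the quiet assignment just before it. We claim that the last decision level assigns existential variables of at most one part.
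\begin{itemize}
\item Let $v$ occur in at most one part. The clauses of the other parts are unaffected by $v$ and by the literals propagated in the part of $v$. So they propagate nothing.
\item Let $v$ occur in several parts. By (B1), all variables that depend on $v$ are assigned in $\tau'$. So any literal on $v$ was already removable by reduction from the clauses restricted by $\tau'$. Deciding $v$ then makes no clause unit, and nothing is propagated.
\end{itemize}
It follows that $\tau'$ already falsifies $R_1$ or $R_2$. By (B2), $\tau'$ is not quiet, a contradiction.

So $\tau$ contains no decision. Continue from $\tau$ by propagating with the clauses of the parts only. Since $R_1$ stays falsified, (B2) shows that this ends with a conflict in some part. As there are no decisions, conflict analysis resolves away all existential literals. It reaches $\square$ within that part in at most $N$ further resolution steps.
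\end{proof}

\section{Separations that hold for every decision order}\label{sec:results}

\subsection{The separating formulas}

We borrow two devices from \cite{CM25}. Adding $\PHP_n$ on fresh variables rules out cube learning, and adding otherwise useless clauses creates dependencies.

\paragraph*{The $\DS_n$ formulas.}

\begin{formula}
Let $\varphi$ consist of $\Lock_n$ and the clauses
\begin{gather*}
(u\vee m),\quad(\bar u\vee m),\quad(\bar m\vee c),\quad(\bar k\vee c),\\
(e),\quad(\bar c\vee a),\quad(\bar a\vee d\vee w\vee\bar e),\quad
(\bar d\vee\bar c\vee f\vee z),\quad(\bar d\vee\bar c\vee f\vee\bar z).
\end{gather*}
For $j=1,2,3$, let $\varphi^j$ be a copy of $\varphi$ in which every variable except $w$ has the superscript $j$. Let $O^j$ be the copy of $X\cup\{h,b,k,a,d\}$, and $I^j$ the copy of $T\cup\{f,c,m,z\}$. The formula $\DS_n$ has the prefix
\[
\exists O^1O^2O^3\ \forall w\ \exists e^1e^2e^3\ \forall u^1\,\exists I^1\ \forall u^2\,\exists I^2\ \forall u^3\,\exists I^3\ \exists Z,
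\]
and its matrix consists of $\varphi^1,\varphi^2,\varphi^3$, the clauses $\PHP_n(Z)$, and the bridge $(c^1\vee c^2\vee c^3)$.

The formula $\DS^+_n$ has, in each $\varphi^j$, the additional axiom
\[K^j=(w\vee\bar e^j\vee\bar c^j\vee f^j).\]
\end{formula}

Each copy is hard on its own, because $c$ is obtained only together with a literal on $u$. The bridge avoids these literals, but using it requires falsifying two of the $c^j$ in one decision level. Plain QCDCL can do so. It learns $K^j$, and then holds back $\bar c^j$ until $w$ is decided, since it regards $c^j$ as dependent on $w$. The way in which $w$ enters $K^j$ is modelled on the \texttt{StdDepTrap} formulas of \cite{CM25}.

\begin{proposition}\label{prop:ds}
\begin{enumerate}
\item In both formulas and for all three schemes, $f^j$, $c^j$, $m^j$ and all $t_i^j$ depend on $u^j$.
\item For $\Dstd$ on $\DS_n$, only $e^1,e^2,e^3$ depend on $w$. For $\Drrs$ on either formula, nothing depends on $w$.
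\item For $\Dstd$ on $\DS_n^+$, the variables $e^j,c^j,f^j$ depend on $w$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (1), it suffices to treat $\Drrs$; we drop the superscripts. Start at either literal on $u$, in its clause with $m$. Continue through $(\bar m\vee c)$, then $(\bar d\vee\bar c\vee f\vee z)$, and then a clause of $\bar f\vee\Par_n$ that does not mention $u$. This gives paths to $m$, $c$, $f$ and both literals on each $t_i$. Alternatively, start in $(\bar f\vee u\vee t_n)$ or $(\bar f\vee\bar u\vee\bar t_n)$, and continue through $(\bar d\vee\bar c\vee f\vee z)$ and $(\bar m\vee c)$. This gives paths to $\bar f$, $\bar c$ and $\bar m$.

For (2), the only variables of $\DS_n$ that occur with $w$ and are quantified after it are the $e^j$. Their only other occurrences are the axioms $(e^j)$. Moreover, $\bar w$ occurs in neither formula. Item (3) is witnessed by $K^j$.
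\end{proof}

\begin{lemma}\label{lem:ds-easy}
$\DS_n$ has refutations of size $O(n^2)$ in $\Q{\lo}{\Dtrv}{\NoCube}$, and $\DS_n^+$ has refutations of size $O(n^2)$ in $\Q{\lo}{\Dstd}{\NoCube}$.
\end{lemma}

\begin{proof}
Every trail begins with the quiet assignment $\tau_0=(e^1,e^2,e^3)$. No $u^j$ is ever assigned. By Lemma~\ref{lem:merge}, we first learn $P^j=(\bar f^j\vee u^j\vee\bar u^j)$ for $j=1,2,3$.

Next, for $\DS_n$ only, we use the following trail in each copy:
\[
\tau_0;\ \dec{b},\bar f,\bar h;\ \dec{k},c,a,d,z,\square.
\]
The antecedent of $d$ is $(\bar a\vee d\vee w\vee\bar e)$, from which $w$ is reduced. The conflict is on $(\bar d\vee\bar c\vee f\vee\bar z)$. Resolving on $z$, $d$ and $a$, we learn $K^j$. From here on, the two formulas are treated alike. In both cases $e^j$, $c^j$ and $f^j$ depend on $w$.

For each copy, define two sequences, each of which assigns all of $O^j$:
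\begin{align*}
\alpha^j&=(\dec{b},\bar f,\bar h;\ \dec{\bar k};\ \dec{a},d;\ \dec{\bar x_1};\dots;\dec{\bar x_n}),\\
\beta^j&=(\dec{\bar b};\ \dec{\bar h};\ \dec{\bar k};\ \dec{a},d;\ \dec{\bar x_1};\dots;\dec{\bar x_n}).
\end{align*}
They omit no propagation. In particular, after $\alpha^j$ the clause $K^j$ is restricted to $(w\vee\bar c^j)$, which is not unit. Now take the trail
\[
\tau_0;\ \alpha^1;\ \alpha^2;\ \alpha^3;\ \dec{\bar w},\bar c^1,\bar c^2,\bar c^3,\square .
\]
The antecedent of $\bar c^j$ is $K^j$. No earlier conflict arises, because the $m^j$ are still unassigned. The conflict is on the bridge. Resolving on $c^3,c^2,c^1$, we learn $F_3$, where
\[
F_j=(w\vee\bar e^1\vee\bar e^2\vee\bar e^3\vee f^1\vee\dots\vee f^j).
\]

Finally, for $j=3,2,1$, take the trail
\[
\tau_0;\ \alpha^1;\dots;\alpha^{j-1};\ \beta^j;\dots;\beta^3;\ \dec{\bar w},f^j,\square .
\]
Until $w$ is decided, each learnt $F_i$ contains the unassigned variable $f^j$, which depends on $w$. So it is neither unit nor conflicting. After the decision, $F_j$ propagates $f^j$, and $P^j$ is conflicting. All existential variables in their resolvent precede $u^j$, so the resolvent reduces to $F_{j-1}$. For $j>1$ we learn this clause. For $j=1$ we go on to resolve on $e^3,e^2,e^1$, and learn $\square$.

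There are $O(n)$ trails in all, each of length $O(n)$.
\end{proof}

\begin{lemma}\label{lem:ds-hard}
For every cube policy, refutations in $\Q{\ao}{\D}{\Pol}$ have size $2^{\Omega(n)}$ in the following cases: for $\DS_n$ with $\D\in\{\Dstd,\Drrs\}$, and for $\DS_n^+$ with $\D=\Drrs$.
\end{lemma}

\begin{proof}
The matrix is unsatisfiable, so no cube is learnt. We check that the formula is bridged, with parts $\varphi^1,\varphi^2,\varphi^3$ and $\PHP_n$. Condition (B1) follows from Proposition~\ref{prop:ds}(2). For (B2), let $c$ be false in some copy. If $m$ is not false, then $(\bar m\vee c)$ is unit or conflicting. If $m$ is false, then $(u\vee m)$ or $(\bar u\vee m)$ is conflicting.

By Lemma~\ref{lem:bridge}, it suffices to show that each part needs $2^{\Omega(n)}$ resolution steps in $\LDQD$. For $\PHP_n$ this is \cite{Hak85}. In a copy of $\varphi$, the literals $h$ and $k$ do not occur, so a pruned refutation uses neither $(\bar h\vee f)$ nor $(\bar k\vee c)$. Put $Y=\{f,c,m\}$. Let $\sigma$ be false on $h,b,k$ and true elsewhere. Every remaining axiom outside $\bar f\vee\Par_n$, including $K^j$, is guarded and satisfied by $\sigma$. By Proposition~\ref{prop:ds}(1), Lemma~\ref{lem:lock} applies.
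\end{proof}

\begin{remark}
Lemma~\ref{lem:ds-hard} uses the scheme only through Proposition~\ref{prop:ds}. The paths in the proof of item (1) meet $u$ only in their first clause. So they are pure paths in the sense of Chew and Peitl \cite{CP26}, and the lower bound also holds for their refinement $\D^{\forall\mathrm{pure}}$ of $\Drrs$. It holds as well after preprocessing with $\Drrs$ as in \cite{CM24}, since this only deletes $w$.
\end{remark}

\paragraph*{The $\CS_n$ formulas.}

In the next family, the literals to be falsified together are held back by three different universal variables. Cubes can assign all three in one decision level, whereas decisions cannot.

\begin{formula}
Write $W=w_1\vee w_2\vee w_3$. The formula $\CS_n$ has the prefix
\[
\exists p,h,b,X\ \ \forall u,w_1,w_2,w_3\ \ \exists T,f,c_1,c_2,m,s_1,s_2,s_3 .
\]
Its matrix consists of $\Lock_n$ and, for $i\in\{1,2,3\}$ and $j\in\{1,2\}$, the clauses
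\begin{gather*}
E=(W\vee s_1\vee s_2\vee s_3\vee c_1\vee c_2),\qquad
(\bar c_j\vee f),\qquad(w_i\vee\bar s_i),\qquad(s_i\vee\bar m),\\
(W\vee u\vee m\vee c_j),\qquad(W\vee\bar u\vee m\vee c_j),\tag{traps}\\
(p),\qquad(p\vee\bar w_i\vee s_i),\qquad(p\vee h\vee w_i),\qquad(p\vee\bar h\vee\bar w_i).\tag{padding}
\end{gather*}
The formula $\CS_n^+$ has two more variables $y_1,y_2$ in the outermost block. It has the additional axiom $(y_1\vee y_2)$ and, for $j,k\in\{1,2\}$, the additional traps
\[
(W\vee u\vee\bar y_k\vee c_j),\qquad(W\vee\bar u\vee\bar y_k\vee c_j).
\]
\end{formula}

\begin{proposition}\label{prop:cs}
\begin{enumerate}
\item In both formulas and for all three schemes, $T$, $f$, $c_1$ and $c_2$ depend on $u$, each $s_i$ depends on $w_i$, and each $w_i$ depends on $h$.
\item In $\CS_n^+$, every universal variable depends on $y_1$ and $y_2$ for $\Dtrv$ and $\Dstd$. For $\Drrs$, no $w_i$ depends on $y_1$ or $y_2$.
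\end{enumerate}
\end{proposition}

\begin{proof}
From either literal on $u$, a path leads through a trap to $c_j$, on to $f$, and on to any literal on $T$. Another leads through a clause of $\bar f\vee\Par_n$ to $\bar f$, and on to $\bar c_j$. The remaining pairs in (1) are witnessed by $(w_i\vee\bar s_i)$ and the padding.

The first claim in (2) is witnessed by the additional traps. For the second, we show that no path from a literal on $y_k$ ends at $\bar w_i$. The last clause of such a path would be $(p\vee\bar w_i\vee s_i)$ or $(p\vee\bar h\vee\bar w_i)$. As $\bar p$ does not occur, this clause is entered at $s_i$ or $\bar h$. So the previous clause is $(w_i\vee\bar s_i)$ or some $(p\vee h\vee w_l)$, left at $\bar s_i$ or $h$ respectively. Neither mentions $y_k$, and neither has another existential literal at which it could be entered.
\end{proof}

\begin{lemma}\label{lem:cs-easy}
For every $\D$ and $\Pol\in\{\CubeLD,\CubeD{\D}\}$, the formula $\CS_n$ has refutations of size $O(n^2)$ in $\Q{\lo}{\D}{\Pol}$. The formula $\CS_n^+$ has refutations of size $O(n^2)$ in $\Q{\lo}{\Drrs}{\CubeD{\Drrs}}$.
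\end{lemma}

\begin{proof}
Every trail begins by propagating $p$, which satisfies the padding. We treat $\CS_n$ first.

We begin by learning the cubes $Q_i=\bar h\wedge w_i$ for $i=1,2,3$. (Depending on the scheme, they may also contain $p$. This has no effect.) The trail for $Q_i$ decides $b$, then $X$, and then $h$ to be false. Only now do the earlier cubes become unit, because $w_l$ depends on $h$. For each $l<i$, the trail propagates $\bar w_l$ and $\bar s_l$, and if $i>1$ it also propagates $\bar m$. No trap is unit, since $c_j$ depends on the unassigned variable $u$.

The trail next decides $w_i,\dots,w_3$ and $u$ to be true. This satisfies $E$ and the traps. It then decides $\bar f$, propagates $\bar c_1$ and $\bar c_2$, and makes all remaining variables false, by decision or by propagation. The trail now satisfies every clause and no cube. Its subset
\[
\{p,\ \bar h,\ w_i,\ \bar f,\ \bar c_1,\ \bar c_2,\ \bar m,\ \bar s_1,\ \bar s_2,\ \bar s_3\}
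\]
also satisfies every clause, and reduces to $Q_i$.

Next we learn $P$ by Lemma~\ref{lem:merge}, with $\tau_0=(p)$. The decision $h$ in those trails falsifies all three cubes. Then we take the trail
\[
p;\ \dec{b},\bar f,\bar h,\ \bar w_1,\bar w_2,\bar w_3,\ \bar s_1,\bar s_2,\bar s_3,\ \bar c_1,\bar c_2,\square .
\]
The antecedents of $\bar w_i$, $\bar s_i$ and $\bar c_j$ are $Q_i$, $(w_i\vee\bar s_i)$ and $(\bar c_j\vee f)$. No trap is conflicting, because $m$ is still unassigned. The conflict is on $E$. Resolving on $c_2,c_1,s_3,s_2,s_1$, we learn $F=\red_\D(W\vee f)$.

If $F=(f)$, the last trail is $p,f,\square$. Otherwise it is
\[p;\ \dec{\bar h},\bar w_1,\bar w_2,\bar w_3,f,\square.\]
In both cases $F$ propagates $f$, and the conflict is on $P$. Their resolvent reduces to $\square$.

For $\CS_n^+$, the three trails that learn cubes also decide $y_1$ and $y_2$ to be true, immediately after $p$. The additional traps are not unit while $u$ is unassigned, and they are satisfied by $w_i$ before $u$ is decided. We add $y_1$ to the chosen subset. By Proposition~\ref{prop:cs}(2), reduction with $\Drrs$ removes it again, so we still learn $Q_i$. All other trails leave $y_1,y_2$ unassigned and need no change.
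\end{proof}

\begin{lemma}\label{lem:cs-hard}
For every $\D$, refutations of $\CS_n$ in $\Q{\ao}{\D}{\NoCube}$ have size at least $(3/2)^n$. The same bound holds for $\CS_n^+$ in every system $\Q{\ao}{\D}{\Pol}$ other than $\Q{\ao}{\Drrs}{\CubeD{\Drrs}}$.
\end{lemma}

\begin{proof}
We start with two observations. First, $p$ is never false: $\bar p$ occurs in no clause, and by (N1) it cannot be decided. So a padding clause is never conflicting and can only propagate $p$. As $p$ is never a pivot, conflict analysis never uses the padding. Second, the only clause that ever contains $\bar s_i$ is the axiom $(w_i\vee\bar s_i)$. Indeed, this axiom cannot be reduced, and can only be resolved on $s_i$.

We now show that $E$ is never an antecedent or the conflicting clause. Suppose otherwise. Then some trail has an initial segment $\tau$, followed by at least one more literal, that satisfies no literal of $E$ and falsifies four of its five existential literals. So $\tau$ makes no $w_i$ true, contains some $\bar c_j$, and contains two literals $\bar s_i,\bar s_l$, say in this order. By (N2), no trap is conflicting under $\tau$.

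We claim that no literal of $\tau$ is propagated by a cube. Under \NoCube\ there is nothing to prove. In the remaining cases the formula is $\CS_n^+$, and cubes use $\Dtrv$ or $\Dstd$. Every learnt cube that has a universal literal then contains $y_1$ or $y_2$. This holds for satisfying subsets because of the axiom $(y_1\vee y_2)$. It is preserved by resolution, whose pivots are universal, and by reduction, by Proposition~\ref{prop:cs}(2). By the same proposition, such a cube can be unit only when $y_1$ or $y_2$ is true. But if $\tau$ contained $y_k$, then one of the two additional traps for $y_k$ and $c_j$ would be conflicting. This proves the claim.

If $\bar s_i$ is propagated, its antecedent is $(w_i\vee\bar s_i)$. Since $s_i$ depends on $w_i$, the literal $\bar w_i$ occurs earlier, and by the claim it is a decision. By (N1), no decision lies between $\bar w_i$ and $\bar s_i$. So in every case, the decision level of $\bar s_i$ is opened by $\bar s_i$ or $\bar w_i$. Likewise, the level of $\bar s_l$ is opened by $\bar s_l$ or $\bar w_l$. These levels are different, so $\tau$ contains a decision after $\bar s_i$. At that decision, $(s_i\vee\bar m)$ was neither unit nor conflicting, and hence $\bar m\in\tau$. But then $(W\vee u\vee m\vee c_j)$ or $(W\vee\bar u\vee m\vee c_j)$ is conflicting under $\tau$, a contradiction.

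Thus the extracted $\LDQD$ refutation uses neither $E$ nor the padding. The literal $h$ occurs in no other axiom, so after pruning it does not use $(\bar h\vee f)$ either. Put $Y=\{f,c_1,c_2\}$. Let $\sigma$ be false on $h,b,m,s_1,s_2,s_3$ and true elsewhere. Every remaining axiom outside $\bar f\vee\Par_n$ is guarded and satisfied by $\sigma$. Lemma~\ref{lem:lock} gives the bound.
\end{proof}

\paragraph*{The $\TK_n$ formulas.}

The formula $\KB_n$ of Balabanov, Widl and Jiang \cite{BWJ14} has the prefix
$\exists d_1e_1\,\forall v_1\cdots\exists d_ne_n\,\forall v_n\,\exists f_1\cdots f_n$.
Write $G=\bar f_1\vee\dots\vee\bar f_n$ and $R_i=f_i\vee\bar f_{i+1}\vee\dots\vee\bar f_n$. Its axioms are $(\bar d_1\vee\bar e_1\vee G)$ and, for $1\le i\le n$,
\[
(d_i\vee v_i\vee\bar d_{i+1}\vee\bar e_{i+1}\vee G),\quad
(e_i\vee\bar v_i\vee\bar d_{i+1}\vee\bar e_{i+1}\vee G),\quad
(v_i\vee R_i),\quad(\bar v_i\vee R_i),
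\]
where $\bar d_{n+1}$ and $\bar e_{n+1}$ are omitted. Its \LDQ\ refutations have size exponential in $n$ \cite{BWJ14}; see also \cite{BCJ19}.

\begin{formula}
Take three disjoint copies of $\KB_n$, marked by superscripts. The prefix of $\TK_n$ consists of $\exists p^1p^2p^3$, then the prefixes of the three copies in order, and then $\exists Z$. The matrix consists of:
\begin{itemize}
\item the three copies, and $\PHP_n(Z)$;
\item for each copy $j$, two padding clauses, one containing $p^j$ and all variables of the copy, the other containing $p^j$ and the negations of all these variables;
\item the bridges $R^1_i\vee R^2_k\vee R^3_l$ for all $1\le i,k,l\le n$.
\end{itemize}
\end{formula}

\begin{lemma}\label{lem:tk}
$\TK_n$ has \QRes\ refutations with $O(n^4)$ steps. It requires refutations of exponential size in all nine systems $\Q{\ao}{\D}{\Pol}$.
\end{lemma}

\begin{proof}
Given the clauses $R_1,\dots,R_n$, we can refute $\KB_n$ in \QRes\ with $O(n^2)$ steps. Derive $(f_n),\dots,(f_1)$ and use them to remove $G$ from the axioms. Then derive $(d_i)$ and $(e_i)$ for $i=n,\dots,1$, reducing $v_i$ each time, and finally derive $\square$.

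For fixed $i$ and $k$, run this derivation in copy 3, using the bridges in place of the clauses $R_l^3$. The reductions remain valid because copies 1 and 2 are quantified earlier. The result is $R_i^1\vee R_k^2$. Repeating this in copy 2 gives each $R_i^1$, and repeating it in copy 1 gives $\square$.

For the lower bound, the matrix is unsatisfiable, so no cube is learnt. Take as parts $\PHP_n$ and the three padded copies; they share no variable. If some $R_i$ is falsified, then $(v_i\vee R_i)$ or $(\bar v_i\vee R_i)$ is conflicting. So the formula is bridged, and Lemma~\ref{lem:bridge} applies. Within a copy, the padding makes all three schemes agree with $\Dtrv$. A pruned refutation of a copy does not use the padding, since $\bar p^j$ does not occur. It is therefore an \LDQ\ refutation of $\KB_n$. Hence every part needs exponentially many steps.
\end{proof}

\subsection{Relations between the proof systems}

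Table~\ref{tab} collects the bounds. All the formulas have size polynomial in $n$. All of them also have short $\LDQD$ refutations for the schemes under which they are hard, so the hardness is not inherited from the calculus.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Formula & Easy for & Hard under \ao\ with\\
\hline
$\DS$ & $\Q{\lo}{\Dtrv}{\NoCube}$ & $\Dstd$ or $\Drrs$, any cube policy\\
$\DS^+$ & $\Q{\lo}{\Dstd}{\NoCube}$ & $\Drrs$, any cube policy\\
$\CS$ & \lo\ with cubes, any $\D$ & \NoCube, any $\D$\\
$\CS^+$ & $\Q{\lo}{\Drrs}{\CubeD{\Drrs}}$ & the other eight combinations\\
$\TK$ & \QRes & all nine combinations\\
\hline
\end{tabular}
\caption{Polynomial upper bounds and exponential lower bounds.}\label{tab}
\end{table}

The first theorem says that no decision order repairs the loss of spurious dependencies.

\begin{theorem}\label{thm:dep}
Let $\D,\D'\in\{\Dtrv,\Dstd,\Drrs\}$, with $\D'$ strictly finer than $\D$. For every cube policy, $\Q{\ao}{\D'}{\Pol}$ does not simulate $\Q{\lo}{\D}{\NoCube}$.
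\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:ds-easy} and~\ref{lem:ds-hard}, using $\DS$ if $\D=\Dtrv$ and $\DS^+$ if $\D=\Dstd$.
\end{proof}

The next two theorems say that no decision order replaces cubes, or the use of $\Drrs$ within cubes.

\begin{theorem}\label{thm:cube}
For all $\D,\D'\in\{\Dtrv,\Dstd,\Drrs\}$ and $\Pol\in\{\CubeLD,\CubeD{\D}\}$, the system $\Q{\ao}{\D'}{\NoCube}$ does not simulate $\Q{\lo}{\D}{\Pol}$ on false formulas.
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:cs-easy} and~\ref{lem:cs-hard} to $\CS$.
\end{proof}

\begin{theorem}\label{thm:cubepol}
Of the nine systems $\Q{\ao}{\D}{\Pol}$, only $\Q{\ao}{\Drrs}{\CubeD{\Drrs}}$ simulates $\Q{\lo}{\Drrs}{\CubeD{\Drrs}}$ on false formulas. In particular, $\Q{\ao}{\Drrs}{\CubeLD}$ does not.
\end{theorem}

\begin{proof}
The simulation holds by definition. For the other eight systems, apply Lemmas~\ref{lem:cs-easy} and~\ref{lem:cs-hard} to $\CS^+$.
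\end{proof}

\begin{theorem}\label{thm:qres}
None of the nine systems $\Q{\ao}{\D}{\Pol}$ simulates \QRes.
\end{theorem}

\begin{proof}
This is Lemma~\ref{lem:tk}.
\end{proof}

These results apply in particular to the systems of \cite{CM25} that use a scheme at every stage.

\begin{corollary}\label{cor:all}
\begin{enumerate}
\item For $\D\in\{\Dstd,\Drrs\}$ and any cube policies $\Pol$ and $\Pol'$, the systems $\Q{\Dord}{\D}{\Pol}$ and $\Q{\lo}{\Dtrv}{\Pol'}$ are incomparable.
\item For each of the three schemes and every decision policy between \lo\ and \ao, either form of cube learning makes QCDCL strictly stronger on false formulas.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), one direction follows from Theorem~\ref{thm:dep}. For the other, the \texttt{TwoPHPandCT} formulas have constant-size refutations in the first system and require exponential size in the second \cite[Section~3.2]{CM25}. For (2), a cube-free refutation remains valid when cubes are allowed, and Theorem~\ref{thm:cube} gives strictness.
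\end{proof}

\begin{remark}
The lower bounds use different parts of the trail rules. Theorems~\ref{thm:dep} and~\ref{thm:qres} need only (N1), so they hold even if conflicts have no priority over pending propagations. Theorems~\ref{thm:cube} and~\ref{thm:cubepol} need (N1) and (N2), but only for axioms. So they also hold with the more liberal backtracking of \cite{BB23}, where a trail may keep an initial segment on which a newly learnt constraint would have propagated. The same is true of Theorem~\ref{thm:qres}: under (N2) a trail ends as soon as one $R_i^j$ is falsified, so no bridge is ever used. We do not claim Theorem~\ref{thm:dep} for that form of backtracking, since Lemma~\ref{lem:bridge} applies (N1) to learnt clauses.
\end{remark}

\section{Conclusions}\label{sec:concl}

Level order explains the earlier examples in which dependency schemes hurt and cubes help, but both effects survive its removal. What they do require is the obligation to propagate. Suppose that (N1) and (N2) are dropped. Then any refutation using $\D$ can be replayed under \ao, without cubes, using any $\D'\subseteq\D$. One omits the trails that learn cubes and turns cube propagations into decisions. By induction, each learnt clause is replaced by a subclause with the same existential literals, and this subclause is unit or conflicting whenever the original was.

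Some questions remain. Our cube separations depend on conflicts having priority, and we do not know whether Theorem~\ref{thm:cube} holds under (N1) alone. We have separated the two cube policies in one direction only: can \CubeLD\ be exponentially better than $\CubeD{\Drrs}$ in every decision order? Finally, our upper bounds choose carefully among simultaneous propagations. It would be interesting to know whether a spurious dependency can be as valuable under the fixed propagation order of an actual solver.

\end{document}
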